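# A short proof of the repeated cuts bound for the time cost tradeoff problem: Scaling one node at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time cost tradeoff problem, TCTP, asks for the cheapest way to shorten the activities of a project so that it ends $D$ time units early. Hochbaum (2016) stated that, for $n$ activities with linear or convex costs, $O(n\log D)$ minimum cut computations suffice. We give a short, self-contained proof of this bound. For integer data, our algorithm uses $(2n+2)\lceil\log_2(D+1)\rceil$ cuts, in graphs of size linear in that of the project, and returns optimal integer durations. For linear costs these are also optimal among real durations. The algorithm differs from the one of 2016, which is known not to return an optimum in every case.

The idea is to halve the time step at one node at a time. A single minimum cut then restores optimality, so neither a general proximity theorem nor an analysis of a descent method is needed. In polynomial time, the algorithm also solves linear instances with rational data exactly, and continuous convex instances with real data to any prescribed accuracy.

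*Keywords:* Project management; Time–cost tradeoff; Minimum cut; Scaling

## 1. Introduction

A project is a set of activities, some of which must end before others begin. Each activity has a normal duration and can be shortened, or *crashed*, at a cost. When the deadline $T^*$ is earlier than the normal finish time $T^0$, one must decide which activities to crash and by how much. The time cost tradeoff problem, TCTP, is to do so at least total cost. We consider crashing costs that are linear or convex, and write $D=T^0-T^*$.

Fulkerson (1961) and Kelley (1961) solved the linear problem by network flows. The PD-algorithm of Phillips and Dessouky (1977) uses minimum cuts instead. It gains one time unit per cut, and so is only pseudo-polynomial. Hochbaum (2016, Theorem 4.1) proposed a scaling repeated cuts algorithm for linear and convex costs, with running time $O(nT(n,m)\log D)$. Here $n$ is the number of activities, $m$ is the number of precedence constraints, and $T(n,m)$ is the time for one minimum cut.

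Megow and Simon found that this algorithm is incorrect. Their finding is reported in an erratum (Hochbaum, 2023), which gives a replacement that combines the PD-algorithm with the proximity-scaling method of Hochbaum and Shanthikumar (1990). We therefore read the theorem as saying that some scaling repeated cuts algorithm solves TCTP within the stated time, and this is what we prove.

The simplest earlier proof that we know of goes through the convex cost tension problem, of which TCTP is a special case. It uses the scaling steepest descent method of Murota (2004), as analyzed by Kolmogorov and Shioura (2009), and rests on two theorems. A proximity theorem (Iwata & Shigeno, 2002) shows that halving the time step moves the optimum by $O(n)$ steps. An iteration bound (see also Murota & Shioura, 2014, 2023) shows that steepest descent covers this distance with $O(n)$ cuts. Ahuja, Hochbaum, and Orlin (2004) also use proximity, and replace the descent by one cut in a graph with $O(n^2)$ nodes.

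Our contribution is a proof that needs neither theorem. We halve the time step at a single node, from $2\Delta$ to $\Delta$. If $\mathbf p$ was an optimal schedule before this change, then some schedule between $\mathbf p$ and $\mathbf p+2\Delta$ is optimal after it. This follows from the fact that sorting two schedules coordinatewise does not increase their total cost. Each node is left with at most three candidate times, and one minimum cut chooses among them.

Several ingredients are borrowed. The two properties of the cost that we use, submodularity and invariance under a common shift, are those of L-convex functions (Murota, 2003). Zambelli (2026) has used them for problems that mix integer and continuous variables. Our cut graph is a two-layer case of the constructions of Ishikawa (2003) and Ahuja et al. (2004). Tamura (2005) gave each coordinate its own scale in an algorithm for a different class, the M-convex functions. Reoptimizing after each small gain in precision is familiar from bit scaling for network flows (Röck, 1980). What is new, to our knowledge, is the one-node refinement of Lemma 3.1 and the resulting proof.

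### 1.1. Paper organization

Section 1.2 restates TCTP in terms of event times. Section 2 proves a clipping lemma and uses it to choose a starting schedule. Section 3 gives the algorithm, proves the theorem, and then treats non-integer data. Section 4 compares the proof with the earlier ones. None of our proofs relies on a cited result.

### 1.2. Preliminaries and notations

The project is an acyclic digraph $G=(V,A)$ with start node $s$ and finish node $t$, in which every node lies on an $s,t$-path. Each activity is an arc with its own two end nodes, and each precedence constraint is an arc of duration zero. Links to $s$ and $t$ count as precedence constraints. Thus $N=|V|=2n+2$ and $|A|=n+m=O(m)$.

We write $T(n,m)$ for the time, at least linear, to find a minimum cut in a graph with $O(n)$ nodes and $O(m)$ arcs. An arithmetic operation or an evaluation of a cost function takes unit time.

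The duration $x_{ij}$ of arc $(i,j)$ must lie between its minimum $\underline d_{ij}$ and its normal value $d_{ij}$. Its cost $c_{ij}(x_{ij})$ is convex and nonincreasing on this interval, with $c_{ij}(d_{ij})=0$. (A convex cost given only at integers is interpolated linearly.) The *earliest time* of node $i$ under durations $\mathbf x$ is the length of a longest $s,i$-path. All earliest times can be computed in $O(m)$ steps, and that of $t$ is denoted by $T(\mathbf x)$. TCTP is to minimize $\sum c_{ij}(x_{ij})$ subject to $T(\mathbf x)\le T^*$. We assume $T(\underline{\mathbf d})\le T^*<T^0=T(\mathbf d)$, since otherwise the problem is infeasible or trivial.

A *schedule* is a vector $\mathbf p\in\mathbb R^V$ of event times. Its cost is

$$
C(\mathbf p)=\sum_{(i,j)\in A}f_{ij}(p_j-p_i),\qquad
f_{ij}(z)=\begin{cases}\infty&\text{if } z<\underline d_{ij},\\ c_{ij}(\min\{z,d_{ij}\})&\text{otherwise.}\end{cases}
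$$

Each $f_{ij}$ is convex and nonnegative.

**Observation 1.** TCTP is equivalent to

$$
\min\{C(\mathbf p): p_s=0,\ p_t=T^*\}. \tag{1}
$$

Indeed, a schedule of finite cost in (1) gives durations $x_{ij}=\min\{d_{ij},p_j-p_i\}$ that meet the deadline and have the same cost. Conversely, given durations that meet the deadline, take their earliest times and raise the time of $t$ to $T^*$. This schedule costs no more than the durations do. For integer data, both conversions preserve integrality.

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. For a number $w$, the *shift* $\mathbf p+w$ adds $w$ to every coordinate. A *tension function* is a sum of terms $f_{ij}(p_j-p_i)$, where each $f_{ij}:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex. Its value is unchanged by shifts.

## 2. Clipping a schedule

For $w\ge0$, to *clip* $\mathbf q$ to $[\mathbf p,\mathbf p+w]$ is to replace it by $(\mathbf q\vee\mathbf p)\wedge(\mathbf p+w)$. This moves each $q_i$ to the nearest point of $[p_i,p_i+w]$.

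**Lemma 2.1.** *Let $F$ be a tension function, with $F(\mathbf p)<\infty$, and let $w\ge0$. If*

$$
F(\mathbf q\wedge\mathbf p)\ge F(\mathbf p)\quad\text{and}\quad F(\mathbf q\vee(\mathbf p+w))\ge F(\mathbf p),
$$

*then clipping $\mathbf q$ to $[\mathbf p,\mathbf p+w]$ does not increase $F(\mathbf q)$.*

**Proof.** Any two schedules satisfy the submodular inequality

$$
F(\mathbf a\wedge\mathbf b)+F(\mathbf a\vee\mathbf b)\le F(\mathbf a)+F(\mathbf b). \tag{2}
$$

To see this, consider one term $f_{ij}$. If the same schedule attains the minimum at both $i$ and $j$, the term contributes equally to the two sides. Otherwise, say $a_i<b_i$ and $a_j>b_j$. The arguments on the left, $b_j-a_i$ and $a_j-b_i$, lie between those on the right, $b_j-b_i$ and $a_j-a_i$, and have the same sum. Convexity gives the inequality.

Let $\mathbf r=\mathbf q\vee\mathbf p$. Inequality (2) for $\mathbf q$ and $\mathbf p$, with the first hypothesis, gives $F(\mathbf r)\le F(\mathbf q)$. Now apply (2) to $\mathbf r$ and $\mathbf p+w$. Their maximum is $\mathbf q\vee(\mathbf p+w)$, and $F(\mathbf p+w)=F(\mathbf p)$. The second hypothesis therefore gives $F(\mathbf r\wedge(\mathbf p+w))\le F(\mathbf r)$. □

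### 2.1. Construction of the starting schedule

Let $\mathbf E$ and $\underline{\mathbf E}$ be the earliest times under $\mathbf d$ and $\underline{\mathbf d}$. We have $C(\mathbf E-D)=C(\mathbf E)=0$, which is the least possible cost. By Lemma 2.1, any schedule in (1) can thus be clipped to $[\mathbf E-D,\mathbf E]$ at no extra cost. Clipping keeps $p_s=0=E_s$ and $p_t=T^*=E_t-D$. For integer data it also preserves integrality.

From now on, let $F(\mathbf p)=C(\mathbf p)$ if

$$
p_t-p_s=T^*\quad\text{and}\quad E_i-D\le p_i-p_s\le E_i\ \text{ for all } i\in V, \tag{3}
$$

and let $F(\mathbf p)=\infty$ otherwise. Each constraint confines a difference to an interval, so $F$ is a tension function with $O(m)$ terms. By the preceding paragraph, a minimizer of $F$, shifted so that $p_s=0$, solves (1). This holds over the reals and, for integer data, over the integers.

The starting schedule is $\mathbf p^0=(\mathbf E-D)\vee\underline{\mathbf E}$.

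**Lemma 2.2.** *The value $F(\mathbf p^0)$ is finite. If $\Delta>D$, then $\mathbf p^0$ minimizes $F$ on $\mathbf p^0+\Delta\mathbb Z^V$.*

**Proof.** Both $\mathbf E-D$ and $\underline{\mathbf E}$ satisfy $p_j\ge p_i+\underline d_{ij}$ on every arc, and hence so does their maximum. Also $p^0_s=0$, $p^0_t=T^*$ and $\mathbf E-D\le\mathbf p^0\le\mathbf E$. So $F(\mathbf p^0)$ is finite. If $F(\mathbf p^0+\mathbf z)$ is also finite, then (3) gives $|z_i-z_s|\le D$ for all $i$. When the $z_i$ are multiples of $\Delta>D$, they are therefore all equal, and $F(\mathbf p^0+\mathbf z)=F(\mathbf p^0)$. □

## 3. A scaling repeated cuts algorithm

### 3.1. Refining the grid at one node

**Definition 1.** For $\Delta>0$ and $R\subseteq V$, the *grid* $L(\Delta,R)$ consists of the schedules $\mathbf q$ such that $q_i-p^0_i$ is a multiple of $\Delta$ for $i\in R$, and a multiple of $2\Delta$ for $i\notin R$. The *window* of a point $\mathbf p$ of this grid is

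$$
W(\mathbf p,\Delta,R)=\{\mathbf q\in L(\Delta,R):\ \mathbf p\le\mathbf q\le\mathbf p+2\Delta\}.
$$

The grid is closed under $\wedge$, $\vee$ and shifts by multiples of $2\Delta$.

**Lemma 3.1.** *Let $\mathbf p$ minimize $F$ on $L(\Delta,R)$, with finite value, and let $R'=R\cup\{v\}$. Then every minimizer of $F$ on $W(\mathbf p,\Delta,R')$ minimizes $F$ on all of $L(\Delta,R')$.*

**Proof.** Take any $\mathbf q\in L(\Delta,R')$, and shift it by a multiple of $2\Delta$ so that $p_v\le q_v\le p_v+2\Delta$. The schedules $\mathbf q\wedge\mathbf p$ and $\mathbf q\vee(\mathbf p+2\Delta)$ then have $v$-coordinates $p_v$ and $p_v+2\Delta$. Both therefore belong to the old grid $L(\Delta,R)$, and cost at least $F(\mathbf p)$. By Lemma 2.1, clipping moves $\mathbf q$ into the window without increasing its cost. □

### 3.2. A two-layer crashing graph

**Lemma 3.2.** *Let $\mathbf p\in L(\Delta,R)$, with $F(\mathbf p)<\infty$. A minimizer of $F$ on $W(\mathbf p,\Delta,R)$ is given by one minimum cut in a graph with $2N+2$ nodes and $O(m)$ arcs. The graph can be built in $O(m)$ steps.*

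**Proof.** The window consists of the points $\mathbf p+\Delta\mathbf y$, where $y_i\in\{0,1,2\}$ for $i\in R$ and $y_i\in\{0,2\}$ for $i\notin R$.

Take a source $\sigma$, a sink $\tau$, and two nodes $i_1,i_2$ for each $i\in V$. Add an arc $(i_2,i_1)$ of infinite capacity. If $i\notin R$, also add $(i_1,i_2)$ with infinite capacity. The cuts containing none of these arcs correspond one to one to the vectors $\mathbf y$: node $i_k$ is on the source side exactly when $y_i\ge k$.

Consider a term $f_{ij}$ of $F$, and put $z=y_j-y_i$. The term changes by

$$
g(z)=f_{ij}(p_j-p_i+\Delta z)-f_{ij}(p_j-p_i).
$$

By convexity there is a finite $\lambda$ with $-g(-1)\le\lambda\le g(1)$. The convex function $h(z)=g(z)-\lambda z$ satisfies $h(0)=0$ and $h(\pm2)\ge2h(\pm1)\ge0$. Add the following arcs, reading $\infty-\infty$ as $\infty$.

| Arcs | Capacity of each |
|---|---|
| $(j_1,i_1)$ and $(j_2,i_2)$ | $h(1)$ |
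| $(j_2,i_1)$ | $h(2)-2h(1)$ |
| $(i_1,j_1)$ and $(i_2,j_2)$ | $h(-1)$ |
| $(i_2,j_1)$ | $h(-2)-2h(-1)$ |

If $z=0$, the cut contains none of these six arcs. If $z=1$, it contains exactly one, from the first row. If $z=2$, it contains exactly the three arcs of the first two rows. Negative $z$ is symmetric. In every case the six arcs contribute $h(z)$ to the cut capacity.

The remaining parts $\lambda(y_j-y_i)$, summed over all terms, form a linear function $\sum_i b_iy_i$. For $k=1,2$, add an arc $(i_k,\tau)$ of capacity $b_i$ if $b_i>0$, or an arc $(\sigma,i_k)$ of capacity $-b_i$ if $b_i<0$. These two arcs contribute $b_iy_i$ plus a constant.

The cut of $\mathbf y$ thus has capacity $F(\mathbf p+\Delta\mathbf y)$ plus a constant. This is finite for $\mathbf y=\mathbf 0$, so a minimum cut contains no infinite arc and gives a minimizer. □

### 3.3. The $\Delta$-stage

A stage refines the grid at every node in turn.

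> **Procedure $\Delta$-stage** $(\mathbf p,\Delta)$
>
> **Step 0** Set $R:=\emptyset$.
>
> **Step 1** Add any node of $V\setminus R$ to $R$.
>
> **Step 2** Using one minimum cut, replace $\mathbf p$ by a minimizer of $F$ on $W(\mathbf p,\Delta,R)$.
>
> **Step 3** If $R=V$, return $\mathbf p$. Otherwise go to Step 1.

The first grid is $L(\Delta,\emptyset)=\mathbf p^0+2\Delta\mathbb Z^V$, and the last is $L(\Delta,V)=\mathbf p^0+\Delta\mathbb Z^V$. Applying Lemmas 3.1 and 3.2 at each of the $N$ iterations gives the following.

**Corollary 3.1.** *Given a minimizer of $F$ on $\mathbf p^0+2\Delta\mathbb Z^V$, the $\Delta$-stage finds a minimizer on $\mathbf p^0+\Delta\mathbb Z^V$ with $N$ minimum cuts.*

### 3.4. The scaling algorithm

> **Node-by-Node Repeated Cuts** $(G,\underline{\mathbf d},\mathbf d,T^*)$
>
> **Step 0** Set $\mathbf p:=\mathbf p^0$. Let $\Delta$ be the least power of 2 greater than $D$.
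>
> **Step 1** Set $\Delta:=\Delta/2$, and then $\mathbf p:=\Delta\text{-stage}(\mathbf p,\Delta)$.
>
> **Step 2** If $\Delta>1$, go to Step 1. Otherwise output $x_{ij}=\min\{d_{ij},p_j-p_i\}$ for all $(i,j)\in A$.

**Theorem 3.1.** *Consider a project with $n$ activities, $m$ precedence constraints, linear or convex crashing costs, integer duration bounds, and a feasible integer deadline $T^*=T^0-D$, where $D\ge1$. The algorithm finds least cost integer durations that meet the deadline, using $(2n+2)\lceil\log_2(D+1)\rceil$ minimum cuts. Its running time is*

$$
O\big(n\,T(n,m)\log(D+1)\big).
$$

*For linear costs, the output is also optimal among all real durations.*

**Proof.** By Lemma 2.2, $\mathbf p$ minimizes $F$ on $\mathbf p^0+\Delta\mathbb Z^V$ after Step 0. By Corollary 3.1, Step 1 preserves this property. After $\lceil\log_2(D+1)\rceil$ stages of $N$ cuts each, we have $\Delta=1$ and the grid is $\mathbb Z^V$. The output is then optimal by Section 2.1 and Observation 1. The work outside the cut computations is $O(m)$ per cut.

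For linear costs, let $\mathbf q$ be a real schedule with $F(\mathbf q)<\infty$, and let $\theta$ be uniform on $[0,1)$. The difference $\lfloor q_j+\theta\rfloor-\lfloor q_i+\theta\rfloor$ is the floor or the ceiling of $q_j-q_i$, and has mean $q_j-q_i$. Each term of $F$ is finite and affine between these two integers. Hence $F(\mathbf q)$ is the mean of $F(\lfloor\mathbf q+\theta\rfloor)$, which is at least the integer optimum. □

This is the bound of Hochbaum (2016, Theorem 4.1), with $D+1$ written for $D$ to cover the case $D=1$.

### 3.5. Non-integer data

If the duration bounds and the deadline are rational, with common denominator $Q$, measure time in units of $1/Q$. Theorem 3.1 then solves the linear problem exactly with $N\lceil\log_2(QD+1)\rceil$ cuts. For convex costs the real optimum can be irrational. It is approximated by continuing to halve $\Delta$.

**Corollary 3.2.** *Let the data be real, let the costs be continuous and convex, and let $0<\varepsilon\le D$. Replace the test in Step 2 of the scaling algorithm by $\Delta>\varepsilon/(2N)$. Then the algorithm uses $O(n\log(2nD/\varepsilon))$ cuts. Its output meets the deadline and is within $\varepsilon$, in each coordinate, of an optimal vector of real durations.*

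**Proof.** There are at most $\lceil\log_2(4ND/\varepsilon)\rceil$ stages. The lemmas did not use integrality, so each stage ends at a minimizer on its grid.

Imagine that the algorithm runs forever. An iteration at scale $\Delta$ raises each coordinate by an amount in $[0,2\Delta]$. All stages after the $\Delta$-stage together therefore raise it by at most $2N\Delta$. So the schedules converge to a limit $\mathbf p^*$, whose durations are within $\varepsilon$ of the output.

The set where $F$ is finite is closed, and $F$ is continuous on it. Hence $F(\mathbf p^*)$ is at most the cost of any point of any of the grids. Now let $F(\mathbf p^0+\mathbf z)<\infty$, fix $0<\theta<1$, and put $\mathbf z'=\Delta\lfloor\theta\mathbf z/\Delta\rfloor$. For small enough $\Delta$, every difference $z'_j-z'_i$ lies between $0$ and $z_j-z_i$. Then $\mathbf p^0+\mathbf z'$ is a grid point of finite cost. Letting $\Delta\to0$ and then $\theta\to1$ gives $F(\mathbf p^*)\le F(\mathbf p^0+\mathbf z)$. Thus $\mathbf p^*$ is optimal. □

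## 4. Comparing the proof with the earlier proofs

The procedure of Hochbaum (2016) takes greedy steps of length $\Delta$, starting with $\Delta=D/(2n)$, and may never undo a step that went too far. A small example illustrates the error acknowledged in the erratum. Take two activities in series, each with duration range $[0,10]$, and let $D=8$. Crashing them by $r$ units costs $2r^2$ and $5r$, respectively. The stage with $\Delta=2$ crashes each activity by two units, and the four unit steps that follow all crash the second. The reductions $(2,6)$ cost $38$, whereas $(1,7)$ cost $37$. In our algorithm the deadline is met from the outset, and the schedule is optimal on the current grid after every cut.

The proximity-based proofs refine all coordinates at once. They must first show that a new optimum lies within $O(n)$ steps, and then show how to reach it. For steepest descent, the second part follows an extremal optimum and proves that every cut reduces the distance to the set of optima (see Murota & Shioura, 2023, Section 2). Lemma 3.1 replaces both parts. It is a proximity statement for one coordinate, and its proof is short because a shift can always put that one coordinate into the window. The window is small enough for a single cut, so the number of cuts is just the length of a loop. The price is a graph with two copies of each node.

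The bound of Kolmogorov and Shioura (2009) has a slightly smaller logarithm, of order $\log(D/n)$ for large $D$. Theorem 3.1 does not need this, but Lemma 2.1 recovers it through a different start.

**Observation 2.** For integer data, $N(1+\lceil\log_2\max\{1,D/N\}\rceil)$ cuts suffice.

To see this, let $\Delta$ be the least power of 2 with $\Delta\ge\max\{1,D/N\}$. Starting from $\mathbf p^0$, let $\mathbf p^{k+1}$ minimize $F$ on $W(\mathbf p^k,\Delta,V)$. By induction, $\mathbf p^k$ minimizes $F$ on

$$
B_k=\{\mathbf q\in L(\Delta,V):\ \mathbf p^0\le\mathbf q\le\mathbf p^0+2k\Delta\}.
$$

Indeed, for $\mathbf q\in B_{k+1}$, both $\mathbf q\wedge\mathbf p^k$ and $(\mathbf q-2\Delta)\vee\mathbf p^k$ lie in $B_k$. By Lemma 2.1, $\mathbf q$ can then be clipped into $W(\mathbf p^k,\Delta,V)\subseteq B_{k+1}$ at no extra cost. By (3), the coordinates of $\mathbf q-\mathbf p^0$ differ by at most $2D\le2N\Delta$ whenever $F(\mathbf q)<\infty$. Every grid point of finite cost therefore has a shift in $B_N$. So $\mathbf p^N$ is optimal on $\mathbf p^0+\Delta\mathbb Z^V$, and $\log_2\Delta$ stages remain.

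## 5. Concluding remarks

For integer data, the linear and the integer convex TCTP are solved with one minimum cut for each node and each binary digit of $T^0-T^*$. The nodes may be refined in any order, and any minimum cut may be chosen.

Lemma 3.1 uses only inequality (2) and invariance under shifts. The same refinement therefore applies to any function with these two properties. The network structure is needed only to find a starting point and to minimize over a window by a cut.

## References

Ahuja, R. K., Hochbaum, D. S., & Orlin, J. B. (2004). A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica, 39*, 189–208.

Fulkerson, D. R. (1961). A network flow computation for project cost curves. *Management Science, 7*(2), 167–178.

Hochbaum, D. S. (2016). A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering*. doi:10.1016/j.cie.2016.02.018.

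Hochbaum, D. S. (2023). *Errata: A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem.* Manuscript, June 6. https://hochbaum.ieor.berkeley.edu/html/pub/errata-TCT-prox-scaling.pdf

Hochbaum, D. S., & Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM, 37*(4), 843–862.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 25*(10), 1333–1336.

Iwata, S., & Shigeno, M. (2002). Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization. *SIAM Journal on Optimization, 13*(1), 204–211.

Kelley, J. E., Jr. (1961). Critical-path planning and scheduling: Mathematical basis. *Operations Research, 9*(3), 296–320.

Kolmogorov, V., & Shioura, A. (2009). New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization, 6*(4), 378–393.

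Murota, K. (2003). *Discrete convex analysis.* Philadelphia: SIAM.

Murota, K. (2004). On steepest descent algorithms for discrete convex functions. *SIAM Journal on Optimization, 14*, 699–707.

Murota, K., & Shioura, A. (2014). Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters, 42*, 361–366.

Murota, K., & Shioura, A. (2023). *Note on steepest descent algorithm for quasi L♮-convex function minimization.* arXiv:2307.11491.

Phillips, S., Jr., & Dessouky, M. I. (1977). Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science, 24*, 393–400.

Röck, H. (1980). Scaling techniques for minimal cost network flows. In U. Pape (Ed.), *Discrete structures and algorithms* (pp. 181–191). Munich: Hanser.

Tamura, A. (2005). Coordinatewise domain scaling algorithm for M-convex function minimization. *Mathematical Programming, 102*, 339–354.

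Zambelli, G. (2026). *Mixed-integer dual network problems are solvable in strongly polynomial time.* arXiv:2611.14045.
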